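\documentclass{article}

\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\sample}{\mathcal{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Random Sampling from Distributed Streams\\ with Optimal Worst-Case Message Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinator must hold, at all times, a uniform sample of $s$ elements from a stream of $n\ge\max\{k,2s\}$ elements that arrive at $k$ sites. Tirthapura and Woodruff showed that $O(\Phi)$ messages suffice in expectation, where $\Phi=k\ln(n/s)/\ln(1+k/s)$. We give an algorithm that sends $O(\Phi)$ messages in \emph{every} execution, and whose sample is still exactly uniform in every round, for each fixed input. It uses messages initiated by the coordinator. When $k/s$ tends to $0$ or to $\infty$, and $\Phi/(k+s)\to\infty$, we also determine the leading constant: the algorithm never sends more than $(1+o(1))\Phi$ messages, and every algorithm needs $(1-o(1))\Phi$ even in expectation. The same bounds hold for sampling with replacement. For unweighted streams, this closes a gap of a factor $\log s$ left open by Jayaram, Sharma, Tirthapura and Woodruff.
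\end{abstract}

\section{Introduction}

In continuous distributed monitoring \cite{cmy08}, data arrives at $k$ sites, and a coordinator has to keep an up-to-date summary of all of it while exchanging few messages with them. One of the most useful summaries is a uniform sample of $s$ of the $n$ elements that have arrived. On a single machine, such a sample is maintained by reservoir sampling \cite{vitter}.

Cormode, Muthukrishnan, Yi and Zhang \cite{cmyz10} introduced the distributed problem and solved it with $O((k+s)\log n)$ expected messages. Tirthapura and Woodruff \cite{tw} lowered the expected cost to $O(\Phi)$, where
\[
\Phi=\frac{k\ln(n/s)}{\ln(1+k/s)},
\]
and gave a lower bound of the same order. See also the journal articles \cite{cmyz12,ctw16}.

These algorithms forward an element when its random weight passes a threshold, so an unlucky execution forwards all $n$ elements. Cutting an execution off when it exceeds a budget bounds the cost, but it biases the sample. It is not clear that both defects can be avoided at once. Every element must be sampled with probability exactly $s/n$, and the coordinator cannot afford to know $n$. We show that they can be avoided, and that when $k$ and $s$ are far apart there is no loss even in the leading constant.

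\medskip
\noindent{\bf Notation.} We write $\lambda=k/s$, $[u]=\{1,\dots,u\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$. The constants hidden in $O(\cdot)$ are absolute. Since $\ln(1+\lambda)\le\lambda$, we have $\Phi\ge s\ln(n/s)$ for $n\ge s$, and the ratio of the two sides tends to $1$ as $\lambda\to0$.

\subsection{Our Results}

We use the synchronous model of \cite{tw}, with the coordinator free to write to any site; it is defined in Section~\ref{sec:model}. Figure~\ref{fig:summary} compares our bounds with earlier ones.

\begin{figure}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Earlier upper bound & Our upper bound & Our lower bound\\[-5pt]
 & (expected) & (every execution) & (expected)\\
\hline\hline
Without replacement & $O(\Phi)$ & $O(\Phi)$ & $\Phi/20$\\
\hline
With replacement & $O\big(\frac{(k+s\log s)\log n}{\log(2+k/s)}\big)$ & $O(\Phi)$ & $\Phi/20$\\
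\hline
Either, $\lambda\to0$ or $\infty$ & as above & $(1+o(1))\Phi$ & $(1-o(1))\Phi$\\
\hline
\end{tabular}
\caption{Number of messages for $n\ge\max\{k,2s\}$. The earlier bounds are from \cite{tw} and \cite{cmyz12}. The last row assumes $\Phi/(k+s)\to\infty$. The order $\Omega(\Phi)$ in the first row is due to \cite{tw}.}
\label{fig:summary}
\end{figure}

\noindent{\bf New Algorithm:}
For all $k$ and $s$ we maintain an exactly uniform sample using $O(\Phi)$ messages (Theorem~\ref{thm:ub}). The bound holds for every input, every outcome of the random choices, and all $n\ge2s$ simultaneously. For large $\lambda$ the number of messages is always at most
\[
\Big(1+O\Big(\frac{\ln\ln\lambda}{\ln\lambda}\Big)\Big)\Phi+O(k).
\]
For each $\eps>0$ there is a constant $C_\eps$ such that, if $s\ge C_\eps k$, it is always at most $(1+\eps)s\ln(n/s)+C_\eps s$.

\medskip
\noindent{\bf Lower Bound:}
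For $n\ge\max\{k,s\}$, every correct algorithm has an input on which it sends at least $s\ln(n/s)$ messages in expectation. For large $\lambda$ it also has one on which it sends $(1-O(\ln\ln\lambda/\ln\lambda))\Phi-k$ (Theorem~\ref{thm:lb}). Consequently, if $\lambda\to0$ or $\lambda\to\infty$, and $\Phi/(k+s)\to\infty$, then the best expected cost and the best worst-case cost are both $(1+o(1))\Phi$. We do not determine the constant when $k=\Theta(s)$.

\medskip
\noindent{\bf Sampling With Replacement:}
All of these bounds also hold for $s$ independent uniform samples (Theorem~\ref{thm:wr}). The upper bounds of \cite{tw,cmyz12} for that problem carry an extra factor $\log s$ when $k\le s$. Jayaram et al.\ \cite[Section~6]{jstw19} asked for matching bounds, for weighted or unweighted streams. We answer the unweighted question.

\medskip
\noindent{\bf Other Resources:}
A site stores $O(1)$ words. The algorithm of \cite{tw} keeps three advantages. Its coordinator only replies to messages, whereas ours also initiates them, as in \cite{cmyz10,jstw19}. It stores $s$ elements, whereas ours stores $O(k+s)$. It also does very little computation, which we do not try to minimize.

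\subsection{Related Work}

Chung, Tirthapura and Woodruff \cite{ctw16} study streams that are spread unevenly over the sites. Jayaram et al.\ \cite{jstw19} extend the expected bound of \cite{tw} to weighted sampling without replacement, and Lin et al.\ \cite{lswxz} treat $L_p$ sampling. We know of no earlier exact sampler that sends $O(\Phi)$ messages in every execution. The closest analogue concerns memory on one machine: Braverman, Ostrovsky and Zaniolo \cite{boz} replaced the probabilistic space bounds of \cite{bdm} for sliding-window sampling by worst-case ones.

Several of our tools adapt known ideas. Reporting arrivals in blocks is the standard deterministic way to track a count \cite{kcr06,cmy08}. On a logarithmic scale, Lemma~\ref{lem:coupling} is a multishift coupling in the sense of Wilson \cite{wilson}, and we build it by the size-biasing used for stationary renewal processes. The estimator \eqref{eq:hat} samples one term of a telescoping sum, as in the debiasing methods of \cite{mcleish,rg15}. The lower bound uses geometrically growing bursts and the fact that a silent site cannot tell whether the others are active, as do the lower bounds in \cite{tw,cmyz12,jstw19}.

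\medskip
\noindent{\bf Roadmap:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} gives the algorithm and proves that it is exact, and Section~\ref{sec:ub} counts its messages. Section~\ref{sec:lb} contains the lower bound, and Section~\ref{sec:wr} treats sampling with replacement.

\section{Model}
\label{sec:model}

There are $k$ sites and one coordinator, all of whom know $k$ and $s$. Time is divided into rounds of three steps.
\begin{enumerate}
\item[(i)] Each site observes at most one element.
\item[(ii)] Each site may send one message to the coordinator.
\item[(iii)] The coordinator outputs a sample and may send one message to each site.
\end{enumerate}
Writing to all sites costs $k$ messages. A round is \emph{nonempty} if some site observes an element in it. The \emph{count} $n$ is the total number of elements observed so far; repeated values are treated as different elements. A message carries at most one element and $O(1)$ integers of magnitude $(kns)^{O(1)}$. The coordinator can output only elements that have been sent to it. As in \cite{tw}, the parties may draw real random numbers, though we never transmit one.

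An algorithm is \emph{correct} if, for every input fixed in advance and every round, its output is uniformly distributed over the sets of $\min\{n,s\}$ observed elements. As usual, this is a condition on each round separately. Our upper bounds on the number of messages hold for all inputs and all outcomes, so they remain valid even if the arrivals depend on the random choices.

\section{Algorithm}
\label{sec:algo}

The elements are placed in a virtual array whose length the coordinator controls. Some slots are empty, and the coordinator does not know how many. It keeps $M$ uniformly random \emph{probes} into the array and is told about each element that lands under a probe. Usually the probes find $s$ distinct elements, and these form a uniform sample. When they do not, the coordinator outputs an old sample instead of probing further. This slightly favors old elements. The bias is an explicit function of the unknown count, and we cancel it exactly with a cheap unbiased estimate of that function.

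The parameters are integers $r,q\ge2$, $D,T\ge1$, $M\ge s+1$ and $N_0\ge\max\{D,2s\}$. Put
\[
\theta=\frac{2kr}{D},\qquad R=2\Big(1+\frac kD\Big)r^T,\qquad p=\frac{1-s/N_0}{1+\theta},
\]
and $\delta=\Pr[\Bin(M-1,p)<s]$. We call the parameters \emph{admissible} if
\begin{equation}
\label{eq:adm}
Mp\ge s\qquad\text{and}\qquad 3(s+1)\,kMTD\,(2R)^{s+1}\,\delta\le1 .
\end{equation}
Admissible values are chosen in Section~\ref{sec:ub}. Messages that use the same link in the same step are merged into one.

\medskip
\noindent{\bf Phases and blocks.}
At first the sites forward every element and the coordinator runs reservoir sampling. In the first round with count at least $N_0$, the first \emph{phase} opens. Whenever a phase opens, the coordinator knows the exact count $N$ and holds a sample $\sample_0$ of these $N$ \emph{old} elements. Later elements are \emph{new}. Each phase uses fresh random choices.

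The array of a phase starts with $N$ slots, filled by the old elements. We denote its current length by $u$. A phase has $T$ \emph{stages}, numbered $\ell=0,\dots,T-1$, and stage $\ell$ uses blocks of
\[
B_\ell=\lceil (r-1)N/D\rceil\, r^\ell
\]
slots. When a stage opens, $k$ empty blocks are appended to the array. Each site receives one of them and abandons its previous block. A site fills its block from left to right with the elements that it observes, and sends \textsc{full} when it fills the last slot. In a round in which \textsc{full} messages arrive, the coordinator first outputs its sample and then proceeds as follows.
\begin{itemize}
\item If fewer than $D$ blocks have been filled in this stage, a new block of the same size is appended for each sender.
\item Otherwise, if $\ell<T-1$, the next stage opens.
\item Otherwise it sends \textsc{close} to all sites, which cancels all pending requests. In the next round each site sends its local count and the element that it observes, if any. The coordinator now knows the count. It adds these elements to its last output by reservoir sampling and opens the next phase.
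\end{itemize}
An \emph{interval} starts in the round after blocks are appended, and ends with the first round in which a block is filled. Thus all outputs of an interval are computed from an array of the same length. The schedule of phases, stages, intervals and blocks is a deterministic function of the input.

\medskip
\noindent{\bf Probes.}
A probe has to stay uniform as the array grows, while never moving often. The following lemma provides this. Let $\kappa_q=q/\ln(q^q/q!)$. Then $\kappa_2<3$, and $\kappa_q\to1$ as $q\to\infty$ by Stirling's formula.

\begin{lemma}
\label{lem:coupling}
There is a random set $Z\subset(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] For every $u>0$, the point $x(u)=\max(Z\cap(0,u])$ is uniform on $(0,u]$.
\item[(b)] For every outcome and all $0<u<u'$, $\ |Z\cap(u,u']|\le\kappa_q\ln(u'/u)+q$.
\end{enumerate}
\end{lemma}

\begin{proof}
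For $v\in(0,1)$ and $i\in[q]$ let $g_i(v)=\ln\frac{q}{i-1+v}$, and let $L(v)=\sum_i g_i(v)$. Then $L(v)\ge\ln(q^q/q!)$. For $a\ge0$,
\begin{equation}
\label{eq:gaps}
\frac1q\int_0^1\sum_{i=1}^q(g_i(v)-a)^+\,dv=\int_0^1\big(\ln(1/y)-a\big)^+\,dy=e^{-a}.
\end{equation}
Taking $a=0$ shows that $L(v)/q$ is a probability density. Draw $v$ from it. Take a periodic subset of the real line whose successive gaps are $g_1(v),\dots,g_q(v)$, repeated, and shift it by a uniform amount in $[0,L(v))$. Let $Z$ be its image under the exponential function.

Given $v$, the distance from $\ln u$ back to the preceding point exceeds $a$ with probability $\sum_i(g_i(v)-a)^+/L(v)$. So \eqref{eq:gaps} gives $\Pr[x(u)<ue^{-a}]=e^{-a}$, which is (a). A half-open interval of length $y$ contains at most $q\lceil y/L(v)\rceil\le\kappa_qy+q$ points of the periodic set, which is (b).
\end{proof}

When a phase opens, the coordinator draws $M$ independent copies $x_1,\dots,x_M$ of the function $x$. Probe $i$ belongs to the part of the array, either the old part or a block, that contains slot $\lceil x_i(u)\rceil$. When $u$ grows, the probe therefore stays where it is or \emph{moves} into a block that has just been appended. The number of probes that move into a block is its \emph{quota}. The owner learns the size and the quota of the block from a \textsc{block} message.

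Within its part, a probe occupies an independently chosen uniform slot. For the old part the coordinator draws this slot itself. For a block with quota $Q$, the site generates $Q$ independent uniform slots, from left to right, and reports each element that lands on one of them together with the multiplicity $d$ of its slot (Algorithm~\ref{alg:site}). The coordinator gives that slot to $d$ probes, chosen uniformly among those that moved into the block and have not yet been given a slot in it. This has no effect on a probe that has since left the block.

One convention saves messages. When a stage $\ell\ge1$ opens, the coordinator omits the \textsc{block} message to a site that has just sent \textsc{full} and whose new quota is zero.

\begin{algorithm}[ht]
\caption{A site during a phase (the audit is described separately).}
\label{alg:site}
\tcc{$B$ is the block size, $b$ the number of slots left, and $Q$ the unused quota.}
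\If{an element $e$ is observed}{
  draw $d\sim\Bin(Q,1/b)$; set $Q\gets Q-d$ and $b\gets b-1$\;
  \lIf{$d>0$}{send \textsc{report}$(e,d)$}
  \lIf{$b=0$}{send \textsc{full}}
}
\uIf{\textsc{block}$(B',Q')$ is received}{$B\gets B'$, $b\gets B'$, $Q\gets Q'$\;}
\ElseIf{$b=0$ and \textsc{close} is not received}{$B\gets rB$, then $b\gets B$, $Q\gets0$\;}
\end{algorithm}

\medskip
\noindent{\bf The correction.}
Fix an interval, and hence $N$, $u$ and the block size $B$. For an integer $t$ with $N\le t\le u$, let $\phi(t)$ be the probability that $M$ independent uniform points of $[u]$ include fewer than $s$ distinct members of $[t]$. For $j\in[s]$ define
\begin{equation}
\label{eq:c}
\gamma_j(t)=\frac{u^{s+1}}{\binom{s+1}{j}(N)_{s+1-j}}\sum_{i=j}^{s}\binom{i-1}{j-1}\frac{(N)_{i-j}}{(t)_i},
\qquad c_j(t)=\phi(t)\gamma_j(t).
\end{equation}
In every round of the interval, the coordinator computes its output by Algorithm~\ref{alg:coord}. There $\hat c_j$ is an estimate of $c_j(n)$, which we define next.

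\begin{algorithm}[ht]
\caption{The output of the coordinator in a round of an interval.}
\label{alg:coord}
\uIf{probes $1,\dots,s+1$ are on distinct filled slots, and the number $j$ of new slots among them satisfies $1\le j\le s$}{
  with probability $\frac{j}{s+1}-\hat c_j$ drop a uniformly chosen new one, and otherwise drop a uniformly chosen old one\;
  keep the other $s$ slots\;
}
\uElseIf{the probes are on at least $s$ distinct filled slots}{
  keep the first $s$ of these slots, in the order of the probes\;
}
\Else{keep no slot\;}
let $J$ be the number of new slots kept\;
output their $J$ elements and a uniform $(s-J)$-subset of $\sample_0$\;
\end{algorithm}

\medskip
\noindent{\bf The audit.}
To issue a \emph{watch}, the coordinator writes to all sites. In the next round each site sends its local counts at the ends of the two preceding rounds. Each site also sends a signal the first time that it observes an element after the watch. A watch costs at most $3k$ messages. It tells the coordinator the counts before and after the round in which it was issued. It also tells it the current count in each later round, up to and including the first nonempty one.

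When a phase opens, the coordinator draws $I$ uniformly from $[TD]$. The $I$-th interval of the phase, if there is one, is \emph{audited}. In the round before this interval, the coordinator issues a watch and sets an \emph{alarm}. It picks a uniform site and a uniform $z\in[B]$, and asks that site, in the same message, to ring on observing its $z$-th element from then on. If the alarm rings during the interval, in a round that does not end the interval, the coordinator issues a second watch at once.

Outside the audited interval we set $\hat c_j=0$. Inside it, let $n_0$ be the count before its first round, and let $n_1<\dots<n_\nu$ be the counts at the ends of its nonempty rounds so far. Thus $n_\nu=n$. Let $a_i$ indicate that the alarm rang in the $i$-th of these rounds. Then
\begin{equation}
\label{eq:hat}
\hat c_j=TD\left(c_j(n_{\min\{\nu,1\}})+\sum_{i=1}^{\nu-1}\frac{kB\,a_i}{n_i-n_{i-1}}\big(c_j(n_{i+1})-c_j(n_i)\big)\right).
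\end{equation}
The coordinator can evaluate this without knowing $\nu$ or $n$. The first watch supplies $n_{\min\{\nu,1\}}$. At most one $a_i$ is nonzero. Its term enters the sum in the first nonempty round after the alarm, and the second watch identifies that round and supplies $n_{i-1}$, $n_i$ and $n_{i+1}$ in time.

\subsection{Correctness}

We first bound the length of the array. We then examine the probes and the estimates, and finally the output.

\begin{lemma}
\label{lem:array}
A phase has at most $TD$ intervals. Throughout a phase, including just after blocks are appended, the array length $u$, the current block size $B$ and the count $n$ satisfy
\[
kB\le u\le(1+\theta)n\qquad\text{and}\qquad u\le RN.
\]
If the stages of all phases are numbered consecutively from $0$, then stage $i$ opens at a count of at least $N_0r^i$.
\end{lemma}

\begin{proof}
Each interval ends with a filled block, so a stage has at most $D$ intervals. The $k$ current blocks lie in the array, so $kB\le u$. A completed stage fills at least $D$ blocks. After $\ell\le T$ stages of a phase, the count is therefore at least $N+D\sum_{i<\ell}B_i\ge Nr^\ell$. This gives the last claim.

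Since $N\ge D$, we have $B_0\le rN/D$, and hence $\sum_{i\le\ell}B_i\le2(r^{\ell+1}-1)N/D$. A site owns at most one incomplete block from each stage. So during stage $\ell$ there are at most $2kr^{\ell+1}N/D=\theta Nr^\ell\le\theta n$ empty slots. Finally, a stage appends at most $k+D$ blocks, so $u\le N+2(k+D)(r^T-1)N/D\le RN$.
\end{proof}

\begin{lemma}
\label{lem:probes}
In any fixed round of an interval, the slots of the $M$ probes are independent and uniform on $[u]$, and are independent of $\sample_0$ and of the audit. The coordinator has all the information about them that Algorithm~\ref{alg:coord} uses.
\end{lemma}

\begin{proof}
The input determines $u$. By Lemma~\ref{lem:coupling}(a), the probes lie in independently chosen parts, each part being chosen with probability proportional to its size. Now condition on $x_1,\dots,x_M$ and consider a block with quota $Q$. The binomial draws of Algorithm~\ref{alg:site}, continued to the end of the block, give the multiplicities of $Q$ independent uniform slots. The coordinator reveals, slot by slot, a uniformly random matching of the $Q$ probes to these slots. Hence the probes that moved into the block have independent uniform slots in it. Different parts, the audit and $\sample_0$ use separate random choices.

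The coordinator knows the slots of the probes in the old part. A probe in a block is on a filled slot exactly when it has been matched to a report from that block. The report contains the element, and two such probes coincide exactly when they are matched to the same report.
\end{proof}

\begin{lemma}
\label{lem:audit}
Let the parameters be admissible. In every round of an interval and for every $j\in[s]$, we have $\E[\hat c_j]=c_j(n)$, and $|\hat c_j|\le1/(s+1)$ for every outcome.
\end{lemma}

\begin{proof}
The interval is audited with probability $1/(TD)$. A site observes at most $B$ elements in an interval. So, given that the interval is audited, each of its elements rings the alarm with probability $1/(kB)$, and $\E[a_i]=(n_i-n_{i-1})/(kB)$. The expectation of the sum in \eqref{eq:hat} then telescopes, which gives $\E[\hat c_j]=c_j(n_\nu)=c_j(n)$.

Let $n_0\le t\le n$, with $t<n$ whenever $t+1$ appears below. By Lemma~\ref{lem:array}, $u\le(1+\theta)t$. Say that a list of points \emph{fails} for $t$ if it includes fewer than $s$ distinct members of $[t]$. Until $s$ members have been found, each uniform point finds a further one with probability at least $(t-s)/u\ge p$. Thus $M-1$ points fail with probability at most $\delta$. If $M$ points fail for $t$ but not for $t+1$, then one of them equals $t+1$ and the other $M-1$ fail for $t$. Therefore
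\[
\phi(t)\le\delta,\qquad 0\le\phi(t)-\phi(t+1)\le M\delta/u .
\]

Let $\Gamma=(2R)^{s+1}$. Since $t\ge N\ge2s$, we have $(N)_{i-j}/(t)_i\le(2/N)^j$ and $(N)_{s+1-j}\ge(N/2)^{s+1-j}$. Also $\sum_{i=j}^s\binom{i-1}{j-1}=\binom sj\le\binom{s+1}{j}$. So $\gamma_j(t)\le(2u/N)^{s+1}\le\Gamma$. The identity $1/(t+1)_i=(1-\frac{i}{t+1})/(t)_i$ gives
\[
0\le\gamma_j(t)-\gamma_j(t+1)\le\frac{s\Gamma}{t+1}\le\frac{s(1+\theta)\Gamma}{u}\le\frac{M\Gamma}{u},
\]
where the last step uses $s(1+\theta)\le s/p\le M$.

It follows that $0\le c_j(t)\le\delta\Gamma$ and $|c_j(t+1)-c_j(t)|\le2M\delta\Gamma/u$. In \eqref{eq:hat} at most one term of the sum is nonzero, and $n_{i+1}-n_i\le k$, $n_i-n_{i-1}\ge1$ and $kB\le u$. Hence
\[
|\hat c_j|\le TD(\delta\Gamma+2kM\delta\Gamma)\le3kMTD\,\Gamma\delta\le\frac1{s+1}
\]
by \eqref{eq:adm}.
\end{proof}

In particular, the probability $\frac j{s+1}-\hat c_j$ in Algorithm~\ref{alg:coord} always lies in $[0,1]$.

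\begin{lemma}
\label{lem:correct}
With admissible parameters, the algorithm is correct.
\end{lemma}

\begin{proof}
Reservoir sampling preserves uniformity when the count is known. By induction on the phases, it therefore suffices to consider a round of an interval, assuming that $\sample_0$ is uniform. Let $m=n-N$, and let
\[
h_j=\binom mj\binom N{s-j}\Big/\binom ns
\]
be the probability that a uniform sample has $j$ new elements. We first show that $\Pr[J=j]=h_j$.

Consider the \emph{plain rule}, which is Algorithm~\ref{alg:coord} without its first case. By Lemma~\ref{lem:probes}, it keeps no slot with probability $\phi(n)$. Otherwise, by symmetry, it keeps a uniform $s$-subset of the filled slots. So under the plain rule $J=j$ has probability
\begin{equation}
\label{eq:plain}
(1-\phi(n))h_j+\phi(n)\mathbf 1[j=0].
\end{equation}

For $j\in[s]$, let $\mathcal E_j$ be the event that the first case applies with this value of $j$. These events are disjoint, and
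\begin{equation}
\label{eq:Ej}
\Pr[\mathcal E_j]=\binom{s+1}{j}\frac{(m)_j(N)_{s+1-j}}{u^{s+1}} .
\end{equation}
On $\mathcal E_j$ the plain rule drops probe $s+1$. It thus has $J=j-1$ with conditional probability $j/(s+1)$, and $J=j$ otherwise. The audit is independent of the probes. So by Lemma~\ref{lem:audit}, the effect of the first case is to transfer probability $f_j=\Pr[\mathcal E_j]\,c_j(n)$ from the value $j-1$ to the value $j$. By \eqref{eq:c} and \eqref{eq:Ej},
\begin{equation}
\label{eq:flow}
f_j=\phi(n)\sum_{i=j}^s\binom{i-1}{j-1}\frac{(m)_j(N)_{i-j}}{(n)_i}=\phi(n)(h_j+\dots+h_s).
\end{equation}
For the second equality, draw $s$ of the $n$ elements one after another. The $i$-th summand is the probability that the $j$-th new element appears in draw $i$. (If $m<j$, both sides vanish.)

Put $f_{s+1}=0$. For $j\ge1$, the first case adds $f_j-f_{j+1}=\phi(n)h_j$ to \eqref{eq:plain}. For $j=0$, it subtracts $f_1=\phi(n)(1-h_0)$. In both cases the result is $h_j$.

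Permuting the filled new slots preserves the distribution of the probes, and Algorithm~\ref{alg:coord} treats these slots symmetrically. Given $J=j$, the new part of the output is therefore a uniform $j$-subset of the new elements. Since $\sample_0$ is uniform and independent of the choices of this phase, the old part is an independent uniform $(s-j)$-subset of the old elements. Each $s$-set with $j$ new elements thus has probability $h_j/\big(\binom mj\binom N{s-j}\big)=1/\binom ns$.
\end{proof}

\section{Analysis of the Algorithm (Upper Bound)}
\label{sec:ub}

Let $\mu$ be the number of messages sent by the end of a round in which the count is $n$. If $n<N_0$, then $\mu=n$.

\begin{lemma}
\label{lem:cost}
Let $n\ge N_0$ and $\sigma=\ln(n/N_0)/\ln r$. In every execution,
\begin{align*}
\mu\le{}&N_0+k+(1+\sigma)\big(k+2D+\min\{k,M\}\big)\\
&+\Big(1+\frac\sigma T\Big)\Big(10k+M\big(q+\kappa_q\ln(1+\theta)\big)\Big)+\kappa_qM\ln\frac n{N_0}.
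\end{align*}
\end{lemma}

\begin{proof}
Fewer than $N_0+k$ elements are forwarded before the first phase. By Lemma~\ref{lem:array}, at most $1+\sigma$ stages and at most $1+\sigma/T$ phases have been opened.

Before the last round of a stage, fewer than $D$ \textsc{full} messages are sent, and each receives one reply. Suppose that $f\le k$ sites send \textsc{full} in the last round. If another stage of the phase follows, \textsc{block} messages go to the other $k-f$ sites and to those senders whose new quota is positive. There are at most $\min\{k,M\}$ such senders. So we charge at most $2D+k+\min\{k,M\}$ messages to each stage.

In each phase, the opening \textsc{block} messages, the \textsc{close} messages and the answers to them number at most $3k$. The audit uses at most $6k+1$ messages. Together these are at most $10k$.

Only the reports remain. Each report uses at least one unit of quota, and each unit of quota comes from a move of a probe. Consider a phase that opens at count $N$, and let $n'$ be the count when it closes, or $n'=n$ if it has not closed. Its array has length at most $(1+\theta)n'$. By Lemma~\ref{lem:coupling}(b), each probe moves at most
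\[
\kappa_q\ln(n'/N)+\kappa_q\ln(1+\theta)+q
\]
times in this phase. Over all phases, the terms $\ln(n'/N)$ add up to at most $\ln(n/N_0)$.
\end{proof}

\begin{theorem}
\label{thm:ub}
There is an absolute constant $\lambda_0$, and for each $\eps>0$ a constant $C_\eps$, such that the following holds. In each case below the parameters can be chosen, independently of $n$, so that the algorithm is correct and the stated bound holds for every input, every outcome of the random choices, and every $n\ge2s$.
\begin{enumerate}
\item[I:] If $\lambda\ge\lambda_0$, then $\mu\le\big(1+O\big(\frac{\ln\ln\lambda}{\ln\lambda}\big)\big)\Phi+O(k)$.
\item[II:] If $s\ge C_\eps k$, then $\mu\le(1+\eps)s\ln(n/s)+C_\eps s$.
\item[III:] For all $k$ and $s$, $\mu=O(\Phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:correct}, correctness follows from \eqref{eq:adm}. We use the Chernoff bound $\Pr[X\le\E[X]/2]\le e^{-\E[X]/8}$ for binomial $X$. In Cases I and II, the additive term covers the range $n<N_0$.

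\emph{Case I.} Let $\Lambda=\ln\lambda$, and take $q=2$, $N_0=k+s$ and
\[
r=\lfloor\lambda/\Lambda^6\rfloor,\qquad D=\lceil k/\Lambda\rceil,\qquad T=\lceil\Lambda\rceil,\qquad M=\lceil k/\Lambda^2\rceil+1 .
\]
For large $\lambda$ these are in the allowed ranges, and $1+\theta\le4\lambda/\Lambda^5$. Hence $p\ge\Lambda^5/(8\lambda)$ and $(M-1)p\ge s\Lambda^3/8\ge2s$, so $\delta\le\exp(-s\Lambda^3/64)$. On the other hand, $\ln(2R)=O(\Lambda^2)$ and $\ln k=\ln s+\Lambda$, so
\[
3(s+1)kMTD(2R)^{s+1}\le\exp\big(O(s\Lambda^2)\big).
\]
Thus \eqref{eq:adm} holds once $\lambda$ exceeds an absolute constant $\lambda_0$.

We have $D=O(k/\Lambda)$, $M=O(k/\Lambda^2)$ and $\ln(1+\theta)=O(\Lambda)$. Lemma~\ref{lem:cost} gives
\[
\mu\le O(k)+\Big(1+O\Big(\frac1\Lambda\Big)\Big)\frac{k\ln(n/s)}{\ln r}+O\Big(\frac{k\ln(n/s)}{\Lambda^2}\Big).
\]
The claim follows because $\ln r=\ln(1+\lambda)-O(\ln\Lambda)$.

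\emph{Case II.} We may assume $\eps<1$. Choose $q$ with $\kappa_q\le1+\eps$. For an integer $K\ge4/\eps$, to be fixed in terms of $\eps$, take
\[
r=2,\quad T=\lceil q/\eps\rceil,\quad M=s+\lceil\eps s\rceil,\quad D=4Kk,\quad N_0=Ks .
\]
Suppose that $s\ge4Kk/\eps$, so that $D\le\eps s$. Then $\theta=1/K$ and $p\ge1-2/K$, which gives $Mp\ge s$. Also $M\le2s$ and $R\le2^{T+2}$. Fewer than $s$ successes in $M-1$ trials means at least $M-s\ge\eps s$ failures, so $\delta\le4^s(2/K)^{\eps s}$. Furthermore,
\[
3(s+1)kMTD(2R)^{s+1}\le12Ts^4\,2^{2(T+3)s}\le C^s,
\]
where $C$ depends only on $T$. So \eqref{eq:adm} holds if we fix $K$ with $4C(2/K)^\eps\le1$.

In Lemma~\ref{lem:cost}, the coefficient of $1+\sigma$ is at most $3\eps s$. The coefficient of $1+\sigma/T$ is $O(qs)$, and $q/T\le\eps$. Finally $\kappa_qM\le(1+\eps)(1+2\eps)s$. Hence $\mu\le(1+O(\eps))s\ln(n/s)+O((K+q)s)$, and we rescale $\eps$.

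\emph{Case III.} Suppose first that $\lambda\ge\lambda_0$, and use the parameters of Case I. If $n\ge k+s$, then $\Phi\ge k$ and we are done. If $2s\le n<k+s$, then $\mu=n$. Since $\ln(1+x)/x$ is decreasing, $\Phi\ge n-s\ge n/2$ in this range.

Now let $\lambda<\lambda_0$. Take $r=q=2$, $T=1$, $D=k$, $N_0=k+2s$ and $M=Ks+1$, for an integer $K\ge20$. Then $\theta=4$, $R=8$ and $p\ge1/10$. So $(M-1)p\ge2s$ and $\delta\le e^{-Ks/80}$. The product in \eqref{eq:adm} is at most $12\lambda_0^2Ks^4\,16^{s+1}e^{-Ks/80}$. For a large absolute constant $K$, this is at most $1$ for all $s\ge1$. Lemma~\ref{lem:cost} and $N_0=O(s)$ give $\mu=O(s+s\ln(n/s))=O(\Phi)$.
\end{proof}

In all three cases $M=O(k+s)$, so the coordinator stores $O(k+s)$ elements. Also $\theta=O(k)$, so by Lemma~\ref{lem:array} every transmitted integer is $O(kn+s)$, as the model requires.

\section{Lower Bound}
\label{sec:lb}

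\begin{theorem}
\label{thm:lb}
Let $n\ge\max\{k,s\}$, and consider any correct algorithm, possibly with shared randomness. For each quantity below, there is an input of $n$ elements on which the expected number of messages is at least that quantity.
\begin{enumerate}
\item[I:] $\big(1-O\big(\frac{\ln\ln\lambda}{\ln\lambda}\big)\big)\Phi-k$, provided that $\lambda\ge\lambda_0$.
\item[II:] $s\ln(n/s)$.
\item[III:] $\Phi/20$.
\end{enumerate}
\end{theorem}

We use only one consequence of correctness. If $b\ge1$ elements follow $N\ge0$ earlier ones, then
\begin{equation}
\label{eq:avoid}
\Pr[\text{the sample contains none of the $b$ elements}]\le\Big(\frac N{N+b}\Big)^s\le\frac N{N+sb}.
\end{equation}
In a synchronous system silence can carry information, so a burst of arrivals at a predictable time might be cheap to handle. The next lemma therefore chooses the time of the burst at random.

\begin{lemma}
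\label{lem:burst}
Fix an input prefix with $N$ elements, and integers $A\ge2$ and $b\ge\max\{1,AN/s\}$. Follow the prefix by $kA$ windows of $kb$ rounds each. In one uniformly chosen window, give $b$ elements to every site in round-robin order, and leave the other windows empty. Then the number $Y$ of messages sent during the windows satisfies $\E[Y]\ge(1-2/A)k$.
\end{lemma}

\begin{proof}
Let $w$ be the chosen window. We compare executions that use the same random choices. The \emph{true} execution has the input just described. In the \emph{idle} execution, no element follows the prefix. In the \emph{$i$-th solo} execution, site $i$ receives its elements as in the true execution and the other sites receive none. All of them agree before window $w$.

Let $F_i$ be the event that the $i$-th solo execution sends no message during $w$. On this event, its sample at the end of $w$ contains none of the $b$ elements. So $\Pr[F_i]\le1/(1+A)$ by \eqref{eq:avoid}.

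Call a window \emph{busy} if the idle execution sends a message during it. Let $G$ be the event that $w$ is one of the first $k$ busy windows. The idle execution does not depend on $w$, so $\Pr[G]\le1/A$. If $w$ is busy and $G$ does not occur, then the true execution sends at least $k$ messages in the windows before $w$.

Suppose that $w$ is not busy, and that site $i$ neither sends nor receives a message during $w$ in the true execution. We claim that $F_i$ occurs. If not, consider the first step of $w$ in which the $i$-th solo execution sends a message. Up to that step, site $i$ has the same view as in the true execution, and every other party has the same view as in the idle execution. The sender would therefore also send the message in the corresponding execution, a contradiction.

Each message involves exactly one site. So in all cases $Y\ge k-k\mathbf 1[G]-\sum_i\mathbf 1[F_i]$, and the lemma follows by taking expectations.
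\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Start with $s$ elements and apply Lemma~\ref{lem:burst} repeatedly, with independent choices of the windows. When the count is $N\ge s$, use $b=\lceil AN/s\rceil\le(A+1)N/s$. Each application multiplies the count by at most $1+(A+1)\lambda$. Stop before the count would exceed $n$, and pad the input to $n$ elements. By averaging over the windows, some fixed input has expected cost at least
\begin{equation}
\label{eq:lb}
\Big(1-\frac2A\Big)k\left\lfloor\frac{\ln(n/s)}{\ln(1+(A+1)\lambda)}\right\rfloor .
\end{equation}
Part I follows with $A=\lceil\ln\lambda\rceil$, since $\ln(1+(A+1)\lambda)\le\ln(1+\lambda)+\ln(A+1)$.

For Part II, present one element per round. By \eqref{eq:avoid}, element $t$ is in the sample of round $t$ with probability at least $s/(t-1+s)$. In that event it was sent in round $t$. So the expected cost is at least $\sum_{t=1}^n s/(t-1+s)\ge s\ln(n/s)$.

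For Part III, take $A=4$. Since $\ln(1+5\lambda)\le5\ln(1+\lambda)$, the quantity \eqref{eq:lb} is at least $\Phi/10-k/2$. Lemma~\ref{lem:burst} with $N=0$ and $b=1$, followed by padding, gives another input with expected cost at least $k/2$. The larger of these two bounds is at least $\Phi/20$.
\end{proof}

\section{Sampling With Replacement}
\label{sec:wr}

Now the output must be a sequence of $s$ independent uniform elements, in every round with $n\ge1$. The communication stays the same, and the coordinator changes its computation in three ways.
\begin{enumerate}
\item In a reservoir step, the $t$-th element replaces each entry of the sample independently with probability $1/t$.
\item In Algorithm~\ref{alg:coord}, the word ``distinct'' is deleted, and slots are counted and kept with the multiplicity of their probes. The output consists of the $J$ new elements kept and the first $s-J$ entries of $\sample_0$, in uniformly random order.
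\item We let $\phi(t)=\Pr[\Bin(M,t/u)<s]$, and replace each falling factorial $(x)_i$ in \eqref{eq:c} by the power $x^i$.
\end{enumerate}

\begin{theorem}
\label{thm:wr}
Theorems~\ref{thm:ub} and~\ref{thm:lb} hold for sampling with replacement. In particular, for $n\ge\max\{k,2s\}$, both the expected and the worst-case message complexity of this problem are $\Theta(\Phi)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:array}, \ref{lem:probes} and~\ref{lem:cost} and the choices of parameters are unaffected. In Lemma~\ref{lem:audit}, a list now fails for $t$ if fewer than $s$ of its points lie in $[t]$. Each point does so with probability $t/u\ge p$, and the two bounds on $\phi$ follow as before. The two bounds on $\gamma_j$ follow from $N^{i-j}/t^i\le N^{-j}$ and $(t+1)^{-i}\ge(1-\frac i{t+1})t^{-i}$. The rest of that proof is unchanged.

In Lemma~\ref{lem:correct}, let $h_j=\binom sj m^jN^{s-j}/n^s$. Given which probes are on filled slots, these probes are independent and uniform on the filled slots. This gives \eqref{eq:plain}. Equations \eqref{eq:Ej} and \eqref{eq:flow} hold with powers in place of falling factorials, the draws in the proof of \eqref{eq:flow} now being independent. Hence $J\sim\Bin(s,m/n)$.

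The choice of which probes to keep now depends only on whether each probe is on an old, a new or an empty slot, and on independent random choices. Given all of these, the $J$ new elements kept are independent and uniform over the new elements. The $s-J$ entries taken from $\sample_0$ are independent of them and of each other, and are uniform over the old elements. Since $J\sim\Bin(s,m/n)$, putting them in random order yields $s$ independent uniform elements of the whole stream.

Finally, \eqref{eq:avoid} also holds for sampling with replacement, so the proof of Theorem~\ref{thm:lb} applies without change.
\end{proof}

\end{document}
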